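# Graph recovery from the zero pattern of doubly truncated Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian vector is zero-inflated by double truncation when each coordinate falling outside a window is replaced by zero. We ask whether the positions of the zeros, without any retained value, determine the latent graph. For a common window with centre $m$ and half-width $h$, in any dimension $p\ge3$, they do if and only if $m=0$ or $|m|\ge m_*(h)$, an explicit threshold. For well-conditioned models of bounded degree whose edges have strength at least $\theta$, the minimax sample size is of order $\theta^{-4}\log p$ when $m=0$ and $\theta^{-2}\log p$ when $|m|>m_*(h)$. The centred case is out of reach of pairwise methods. We treat it by proving that the principal minors of a covariance matrix are Lipschitz functions of the marginal probabilities of a single symmetric box.

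## 1. Introduction

The conditional independence graph of a Gaussian vector is the support of its precision matrix. Its estimation from complete data is well understood. Many data sets, however, contain a large proportion of zeros, and their non-zero values may be poorly calibrated or reduced to a record of presence. In single-cell genomics, for instance, the pattern of zeros has been proposed as a signal in its own right (Qiu, 2020).

Gégout-Petit, Gueudin-Muller and Karmann (2019) introduced a model in which a Gaussian coordinate is kept inside a window and set to zero on both sides of it. They estimate each correlation by a bivariate likelihood and then apply the graphical lasso. Bhattacharyya et al. (2025) learn a Gaussian law under general coordinatewise censoring, also through pairs. Both procedures use the retained values.

For a half-line window, the values are not needed. The probability that two coordinates are both retained increases with their correlation, and Fan et al. (2017) recover the graph from such binary data. A bounded window is different, because a zero does not reveal which tail it came from. If the window is centred, a pair of indicators gives the modulus of the correlation (Šidák, 1968) but not its sign, and the graph depends on the signs.

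Related sign problems have been solved from other data. Principal minors determine a symmetric matrix up to changes of sign of the coordinates (Rising et al., 2015). Urschel et al. (2017) make this quantitative when the non-zero entries are bounded away from zero. Abas (2026) recovers a correlation matrix in the same sense from absolute moments of pairs and triples, provided that triangles span the cycle space of its support. In our setting neither minors nor magnitudes are observed, and the covariances may be arbitrarily small.

This paper determines the common windows for which the zero pattern identifies the graph. The answer is not monotone in the position of the window: identification holds at the centre, fails under every small shift, and returns beyond a threshold. For a window $[a,b]$ with $a<0<b$ and length at least $\sqrt{8\log2}\approx2.36$, the condition is that $|a|$ and $b$ be equal or differ by a factor of at least three. We also find the minimax rates at the centre and beyond the threshold. The main tool is a stability inequality for Gaussian box probabilities. Its local part adapts the passage from one to three degrees of freedom in Royen's (2014) proof of the Gaussian correlation inequality.

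Section 2 describes the model and a two-step estimator. Section 3 proves the stability inequality and then the theorems on graph recovery. Section 4 gives examples, which show in particular that marginals of high order and an exponential dependence on the degree are unavoidable.

## 2. Model and estimation procedure

### 2.1 Model

Let $X\sim\mathcal N_p(0,\Sigma^*)$, where $\Sigma^*$ is a non-singular correlation matrix, and let $\Theta^*=(\Sigma^*)^{-1}$. The graph joins $i\neq j$ when $\Theta^*_{ij}\ne0$. The zero-inflated vector is $Y_j=Z_jX_j$, where
$$Z_j=\mathbf 1\{|X_j-m_j|\le h_j\},\qquad h_j>0 .$$
We observe only $n$ independent copies of the *zero pattern* $Z$. The window is *common* if $(m_j,h_j)=(m,h)$ for all $j$, and *centred* if all $m_j$ vanish.

Let $K^*$ be the covariance matrix of $(X_j/h_j)_j$. This vector has the same graph and partial correlations as $X$.

### 2.2 Some theoretical tools

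**Box probabilities.** For a positive definite matrix $K$ and a set $S$ of indices, let $K_S$ be the principal submatrix and put
$$P_S(K)=\mathbb P(|V_j|\le1\text{ for all }j\in S),\qquad V\sim\mathcal N(0,K).$$
By inclusion–exclusion, the law of $Z$ is determined by the probabilities that $Z_j=1$ for all $j\in S$. For centred windows these are the $P_S(K^*)$.

For $\kappa\ge2$, let $\mathcal K(\kappa)$ be the set of symmetric matrices with spectrum in $[1/\kappa,\kappa]$. We write $\|\cdot\|_\infty$ for the entrywise maximum norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$, which may change from line to line.

**Cycles.** A *switching* of $K$ is a matrix $EKE$, with $E$ diagonal and $E_{jj}=\pm1$. It preserves box probabilities, principal minors and the graph.

Let $M,M'$ be symmetric matrices with the same diagonal and $|M_{ij}|=|M'_{ij}|$. A *cycle* is a simple cycle of length at least three along non-zero entries of $M$. Its *weight* is $w(\gamma)=\prod_{e\in\gamma}|M_e|$. It is *discordant* if $M'_e=-M_e$ for an odd number of its edges. A non-zero chord splits a discordant cycle into two shorter cycles, exactly one of which is discordant.

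If $s_1,\dots,s_\ell$ are independent uniform signs and $s_0=\pm s_\ell$, then
$$\mathbb E\prod_{j=1}^\ell(A_j+s_{j-1}s_jB_j)=\prod_jA_j\pm\prod_jB_j, \tag{2.1}$$
because every other term of the expansion contains some sign exactly once. This holds for numbers $A_j,B_j$ and, with tensor products, for signed measures.

**Pairs under a common window.** Let $g(\rho)=\mathbb P(Z_1=Z_2=1)$ when $\Sigma^*_{12}=\rho$, and let $\phi_\rho$ be the bivariate density. Integrating Plackett's (1954) identity $\partial_\rho\phi_\rho=\partial_x\partial_y\phi_\rho$ over the square gives
$$g'(\rho)=\frac{e^{-(m^2+h^2)/(1+\rho)}}{\pi\sqrt{1-\rho^2}}\left[\cosh\frac{2mh}{1+\rho}-\exp\frac{-2\rho h^2}{1-\rho^2}\right]. \tag{2.2}$$
Define
$$\psi_h(r)=\frac{1-r}{2h}\operatorname{arcosh}\Big(\exp\frac{2rh^2}{1-r^2}\Big),\qquad m_*(h)=\sup_{0<r<1}\psi_h(r).$$
If $m\ne0$, then (2.2) shows that $g'>0$ on $[0,1)$ and that $g'(-r)$ has the sign of $|m|-\psi_h(r)$.

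The threshold satisfies
$$\max\{\sqrt2-1,\tfrac h2\}\le m_*(h)\le\sqrt2-1+\tfrac h2,\qquad m_*(h)=\tfrac h2\ \text{ if } h^2\ge2\log2 . \tag{2.3}$$
To see this, apply
$$\max\{u,\sqrt{2u}\}\le\operatorname{arcosh}e^u\le u+\min\{\sqrt{2u},\log2\}$$
with $u=2rh^2/(1-r^2)$. Multiplied by $(1-r)/(2h)$, the quantities $u$ and $\sqrt{2u}$ become $rh/(1+r)$ and $\sqrt{r(1-r)/(1+r)}$. Their suprema are $h/2$ and $\sqrt2-1$. The last assertion follows from $h/2-rh/(1+r)\ge h(1-r)/4$.

### 2.3 Estimation procedure

The procedure is designed for centred windows and does not use their widths. Its inputs are $\kappa$, a degree bound $d\ge1$ and a penalty $\lambda>0$.

#### 2.3.1 Step 1: principal minor estimation

Let $\widehat P_T$ be the proportion of observations with no zero in $T$. For each non-empty $S$ with $|S|\le d+1$, choose a matrix indexed by $S$,
$$\widehat K^S\in\operatorname*{argmin}_{K\in\mathcal K(\kappa)}\ \max_{T\subseteq S}|P_T(K)-\widehat P_T| .$$
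Set $\widehat D_S=\det\widehat K^S$ and $\widehat D_\emptyset=1$.

#### 2.3.2 Step 2: neighbourhood estimation

A conditional variance is a ratio of principal minors. Like Misra et al. (2020) for complete data, we search for small sets with low conditional variance. The estimated neighbourhood of $j$ is
$$\widehat N_j\in\operatorname*{argmin}_{T\not\ni j,\ |T|\le d}\Big\{\log\frac{\widehat D_{T\cup\{j\}}}{\widehat D_T}+\lambda|T|\Big\}. \tag{2.4}$$

## 3. Identifiability and convergence results

### 3.1 Principal minors

#### 3.1.1 A stability inequality

**Proposition 3.1.** *Let $k\ge2$, and let $K,K'\in\mathcal K(\kappa)$ have the same size, at most $k$. Then*
$$\max_S|\det K_S-\det K'_S|\le k^{Ck}\max_S|P_S(K)-P_S(K')| .$$

No such Lipschitz bound holds for the entries, even up to switching: an isolated correlation $\rho$ moves the box probabilities by only $O(\rho^2)$.

#### 3.1.2 Proof of Proposition 3.1

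Write
$$\varepsilon=\max_S|P_S(K)-P_S(K')|,\qquad \eta_\ell=\max_{|S|\le\ell}|\det K_S-\det K'_S| .$$
The proof uses three lemmas, established in the appendices.

**Lemma 3.1.** *Let $K^+,K^-\in\mathcal K(\kappa)$ be indexed by a set $S$ of size $\ell\ge3$ and have entries of equal moduli. Suppose that their off-diagonal support is a single discordant cycle through $S$, of weight $w$. Then $|P_S(K^+)-P_S(K^-)|\ge c^\ell w$.*

**Lemma 3.2.** *There is $L=k^{Ck}$ such that $\eta_\ell\le L(\varepsilon+\eta_\ell^2)$ for all $\ell\le k$.*

**Lemma 3.3.** *Let $M,M'$ be symmetric, of size at most $k$, with the same diagonal and $|M_{ij}|=|M'_{ij}|\le1$. If their principal minors of order at most $\ell$ differ by at most $\eta$, then every discordant cycle of length at most $\ell$ has weight at most $k^{Ck}\eta$.*

We also use two perturbation bounds for $K_1,K_2\in\mathcal K(2\kappa)$, which follow from Pinsker's inequality and the Leibniz formula:
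$$\begin{aligned}|P_S(K_1)-P_S(K_2)|&\le Ck\|K_1-K_2\|_\infty,\\ |\det (K_1)_S-\det (K_2)_S|&\le k^{Ck}\|K_1-K_2\|_\infty .\end{aligned} \tag{3.1}$$

All minors of $K$ and $K'$ lie in $[0,\kappa^k]$. We may therefore assume that $\varepsilon\le k^{-\Lambda k}$, for a large constant $\Lambda=\Lambda(\kappa)$. We prove by induction on $\ell$ that $\eta_\ell\le2L\varepsilon$. At each step it is enough to obtain the crude bound
$$\eta_\ell\le k^{Ck}\varepsilon^{1/4}, \tag{3.2}$$
with $C$ independent of $\ell$ and $\Lambda$. For large $\Lambda$ this gives $L\eta_\ell\le1/2$, and Lemma 3.2 completes the step. The matrices introduced below differ from $K$, $K'$ or their submatrices by at most $k^{Ck}\varepsilon^{1/4}$ in each entry. Hence they belong to $\mathcal K(2\kappa)$ for large $\Lambda$.

**(i) Orders one and two.** Since $P_{\{j\}}(K)=2\Phi(K_{jj}^{-1/2})-1$, with $\Phi$ the standard normal distribution function, we have $\eta_1\le C\varepsilon$.

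For $S=\{i,j\}$, give $K'_S$ the diagonal of $K_S$. This changes its box probability by at most $C\varepsilon$. With the diagonal fixed, the box probability is an even function of the off-diagonal entry $t$. By Plackett's identity, its derivative for $t\ge0$ is
$$\frac{2}{\pi\sqrt D}\,e^{-(K_{ii}+K_{jj})/(2D)}\sinh(t/D)\ge ct,\qquad D=K_{ii}K_{jj}-t^2 .$$
Hence $|K_{ij}^2-K_{ij}'^2|\le C\varepsilon$. Thus $\eta_2\le C\varepsilon$ and $\big||K_{ij}|-|K'_{ij}|\big|\le C\sqrt\varepsilon$.

**(ii) Short cycles.** Let $\ell\ge3$ and assume $\eta_{\ell-1}\le2L\varepsilon$. Let $K''$ have the moduli of $K$ and the signs of $K'$, a zero being given the sign $+$. Then $\|K''-K'\|_\infty\le C\sqrt\varepsilon$. By (3.1), the box probabilities of $K$ and $K''$ differ by at most $Ck\sqrt\varepsilon$. Their minors of order less than $\ell$ differ by at most $k^{Ck}\sqrt\varepsilon$.

From now on, weights refer to $M=K/\kappa$ and $M'=K''/\kappa$. By Lemma 3.3, discordant cycles of length less than $\ell$ have weight at most $\omega=k^{Ck}\sqrt\varepsilon$.

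**(iii) Cycles of length $\ell$.** Consider a discordant cycle of length $\ell$, with vertex set $S$ and weight $w>\sqrt\omega$. A non-zero chord $e$ produces a shorter discordant cycle of weight at least $w|M_e|$. Therefore $|M_e|\le\sqrt\omega$.

Set all chords to zero in $K_S$ and $K''_S$. Lemma 3.1, with $2\kappa$ in place of $\kappa$, applies to the resulting matrices. Together with (3.1) it gives
$$c^\ell w\le Ck(\sqrt\varepsilon+\sqrt\omega).$$
So in all cases, a discordant cycle of length at most $\ell$ has weight at most $k^{Ck}\varepsilon^{1/4}$.

**(iv) Conclusion.** Let $|S|\le\ell$. A permutation contributes equally to $\det M_S$ and $\det M'_S$ unless it contains a discordant cycle. In that case both contributions are bounded in modulus by the weight of the cycle. Hence $|\det K_S-\det K''_S|\le k^{Ck}\varepsilon^{1/4}$. Returning from $K''$ to $K'$ by (3.1) proves (3.2). $\square$

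### 3.2 Identifiability of the graph

**Theorem 3.1.** *Let $p\ge3$. Under a common window, the law of $Z$ determines the graph for every $\Sigma^*$ if and only if*
$$m=0\qquad\text{or}\qquad|m|\ge m_*(h).$$
*More precisely:*

*(a) For centred windows, even of unequal and unknown widths, the law of $Z$ determines $\Sigma^*$ up to switching.*

*(b) If $0<|m|<m_*(h)$, there are two Gaussian vectors whose graphs are different chains on three vertices and whose zero patterns have the same law.*

*(c) If $|m|\ge m_*(h)$, the bivariate marginals of $Z$ determine $\Sigma^*$.*

*Proof.* (a) Any two positive definite matrices lie in a common $\mathcal K(\kappa)$. By Proposition 3.1, the law of $Z$ determines all principal minors of $K^*$. Real symmetric matrices with the same principal minors are switchings of each other (Rising et al., 2015). Finally, $\Sigma^*$ is the correlation matrix of $K^*$.

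(b) By (2.2), $g'$ is negative somewhere in $(-1,0)$ and positive near $0$. So there are $-1<\rho<\rho'<0$ with $g(\rho)=g(\rho')$. Set
$$\Sigma^*_{12}=\rho,\qquad\Sigma^*_{23}=\rho'/\rho\in(0,1),\qquad\Sigma^*_{13}=\rho' .$$
Since $\Sigma^*_{13}=\Sigma^*_{12}\Sigma^*_{23}$, this is a non-degenerate Markov chain with edges $\{1,2\}$ and $\{2,3\}$. Exchanging coordinates 2 and 3 gives a chain with edges $\{1,3\}$ and $\{2,3\}$.

The exchange preserves the probability of having no zero in $S$ when $S$ is a singleton, $\{2,3\}$ or $\{1,2,3\}$. For the two remaining pairs, it swaps the equal numbers $g(\rho)$ and $g(\rho')$. The law of $Z$ is therefore unchanged. For $p>3$, add independent coordinates.

(c) The analytic function $g'$ is non-negative and not identically zero, so $g$ is strictly increasing. $\square$

### 3.3 Graph recovery

The rates are stated under two assumptions. No incoherence condition is needed.

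**(A1)** $K^*\in\mathcal K(\kappa)$.

**(A2)** Each vertex has at most $d$ neighbours, and $|\Theta^*_{ij}|\ge\theta\sqrt{\Theta^*_{ii}\Theta^*_{jj}}$ on every edge.

The procedure of Section 2.3 tolerates unknown centring errors that are small compared with $\theta$.

**Proposition 3.2.** *Assume (A1) and (A2). Let $0<\delta<1$ and $\lambda=\theta^2/(2d)$. If*
$$n\ge(2d)^{Cd}\,\theta^{-4}\log(p/\delta)\qquad\text{and}\qquad\max_j|m_j|/h_j\le(2d)^{-Cd}\theta,$$
*then, with probability at least $1-\delta$, $\widehat N_j$ is the true neighbourhood $N_j$ for every $j$.*

*Proof.* Let $\mu_j=m_j/h_j$, $V\sim\mathcal N(0,K^*)$ and $|S|\le d+1$. By symmetry of the box,
$$\mathbb E\widehat P_S=e^{-\mu_S^\top (K_S^*)^{-1}\mu_S/2}\ \mathbb E\big[\mathbf 1\{\|V_S\|_\infty\le1\}\cosh(\mu_S^\top (K_S^*)^{-1}V_S)\big].$$
Anderson's inequality gives $\mathbb E\widehat P_S\le P_S(K^*)$. Since $\cosh\ge1$, the bias is thus at most $\kappa(d+1)\|\mu\|_\infty^2/2$. By Hoeffding's inequality, with probability at least $1-\delta$,
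$$\widehat\varepsilon:=\max_{|S|\le d+1}|\widehat P_S-P_S(K^*)|\le\sqrt{\frac{\log(2p^{d+1}/\delta)}{2n}}+\frac{\kappa(d+1)}2\|\mu\|_\infty^2 .$$

The matrix $K^*_S$ is a candidate in Step 1, so the box probabilities of $\widehat K^S$ and $K_S^*$ differ by at most $2\widehat\varepsilon$. Both determinants are at least $\kappa^{-d-1}$. Proposition 3.1 yields, for some $C'=C'(\kappa)$,
$$|\log\widehat D_S-\log\det K^*_S|\le(2d)^{C'd}\,\widehat\varepsilon<\lambda/4,$$
provided that $C$ is large enough. The criterion in (2.4) therefore differs by less than $\lambda/2$ from
$$q(T)=\log\operatorname{Var}(V_j\mid V_T)+\lambda|T| .$$

If $T\supsetneq N_j$, the conditional variance is the same as for $N_j$, so $q(T)\ge q(N_j)+\lambda$. If $T$ omits some $i\in N_j$, then
$$\operatorname{Var}(V_j\mid V_T)\ge\operatorname{Var}\big(V_j\mid (V_l)_{l\ne i,j}\big)\ge\frac{\operatorname{Var}(V_j\mid V_{N_j})}{1-\theta^2},$$
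so $q(T)-q(N_j)\ge\theta^2-\lambda d\ge\lambda$. Hence $N_j$ is the unique minimiser in (2.4). $\square$

Now fix a common window and $\kappa\ge4\max\{h^2,h^{-2}\}$, so that (A1) admits every correlation matrix with spectrum in $[1/4,4]$. Let $n^*$ be the least sample size at which some estimator recovers the graph from the zero patterns with probability at least $3/4$, uniformly under (A1) and (A2).

**Theorem 3.2.** *Let $p\ge3$, $d\ge1$ and $0<\theta\le1/2$. With constants depending only on $\kappa$ and the window:*

*(a) If $m=0$, then*
$$c\,\theta^{-4}\log p\le n^*\le(2d)^{Cd}\,\theta^{-4}\log p .$$
*The lower bound holds even if all the magnitudes $|X_j|$ are observed.*

*(b) If $0<|m|<m_*(h)$ and $d\ge2$, then $n^*=\infty$ once $\kappa$ and $1/\theta$ exceed constants depending only on the window.*

*(c) If $|m|>m_*(h)$, then*
$$c\,\theta^{-2}\log p\le n^*\le Cd^2\,\theta^{-2}\log p .$$

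At bounded degree, one bit of each magnitude thus gives the same rate as the magnitude itself.

*Proof.* Part (b) follows from Theorem 3.1(b), and the upper bound in (a) from Proposition 3.2.

For the upper bound in (c), we use the pairwise approach of Fan et al. (2017). Under (A1), the correlations lie in a compact subinterval of $(-1,1)$, on which $g'\ge c$. Let $\widehat\Sigma$ minimise $\max_{i<j}|g(\Sigma_{ij})-\widehat P_{\{i,j\}}|$ over the compact set of correlation matrices satisfying (A1) and (A2). By Hoeffding's inequality, $\|\widehat\Sigma-\Sigma^*\|_\infty\le C\sqrt{\log p/n}$ with probability at least $3/4$.

The rows of $\widehat\Theta=\widehat\Sigma^{-1}$ and of $\Theta^*$ have $\ell_1$-norm at most $C\sqrt d$. Therefore
$$\|\widehat\Theta-\Theta^*\|_\infty=\|\widehat\Theta(\Sigma^*-\widehat\Sigma)\Theta^*\|_\infty\le Cd\sqrt{\log p/n}.$$
The non-zero entries of both matrices have modulus at least $c\theta$, so their supports agree at the stated sample size.

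For the lower bounds, consider the $\binom p2$ models with one correlation equal to $\theta$ and all others zero. By Mehler's formula, the density of such a model relative to $\mathcal N(0,I)$ is $\sum_{l\ge0}\theta^l\mathsf h_l(x_i)\mathsf h_l(x_j)$, where the $\mathsf h_l$ are the orthonormal Hermite polynomials. The $\chi^2$-divergence is $\theta^2/(1-\theta^2)$. Passing to magnitudes removes the odd terms and leaves $\theta^4/(1-\theta^4)$.

The Kullback–Leibler divergence is at most $\chi^2$. By Fano's inequality, recovery with probability $3/4$ requires
$$n\chi^2\ge\tfrac34\log\tbinom p2-\log2\ge\tfrac1{10}\log p .$$
Since $Z$ is a function of $X$, and of the magnitudes when $m=0$, both lower bounds follow. $\square$

## 4. Examples

### 4.1 Impact of the points of truncation

Three windows appearing in the simulations of Gégout-Petit et al. (2019) fall, when used as common windows, into the three regimes. The thresholds below come from (2.3).

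| Window | $m$ | $m_*(h)$ | Sample size from the zeros, at bounded degree |
|---|---|---|---|
| $[-1,1]$ | $0$ | not needed | $\theta^{-4}\log p$ |
| $[-1,2]$ | $0.5$ | $0.75$ | graph not identifiable |
| $[-0.5,2]$ | $0.75$ | $0.625$ | $\theta^{-2}\log p$ |

The first and third windows produce almost the same proportion of zeros, about one third, yet have different exponents.

For $[-1,2]$ the failure is already visible with two variables. There $g(0)\approx0.670$, $g'(0)>0$, and $g(\rho)\to\mathbb P(|X_1|\le1)\approx0.683$ as $\rho\to-1$. Some negative correlation therefore produces exactly independent zeros.

### 4.2 Order of the marginals

Step 1 uses marginals of order $d+1$. This order cannot be reduced. In particular, every method based on bivariate marginals of $Z$ fails for centred windows once $d\ge2$.

**Proposition 4.1.** *For $d\ge2$, there are two correlation matrices of size $p=d+1$, with spectra in $[1/2,3/2]$ and different graphs, under which any $d$ of the $|X_j|$ have the same joint law.*

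*Proof.* Put $\Sigma_{j,j+1}=1/4$ and $\Sigma_{1p}=\pm t$, with all other correlations zero. Here, with $T=\{2,\dots,p-1\}$,
$$t=\Sigma_{1T}\Sigma_T^{-1}\Sigma_{Tp}=(-1/4)^{p-1}/\det\Sigma_T\ne0 .$$
Since $\Sigma_T\succeq I/2$, we have $|t|\le1/8$. Gershgorin's theorem then gives the spectral bounds.

The conditional covariance of $X_1$ and $X_p$ given $X_T$ is $0$ for one sign and $-2t$ for the other, so the graphs differ. After deletion of any vertex, the support of either matrix is a path. The two submatrices are then switchings of each other. $\square$

### 4.3 Dependence on the degree

The factor $(2d)^{Cd}$ in Theorem 3.2(a) is optimal up to the logarithm in its exponent, even if a higher power of $1/\theta$ is allowed. The example below replaces each vertex of a signed cycle by a block of variables. Signed cycles also underlie the lower bound of Urschel et al. (2017).

**Proposition 4.2.** *Let $m=0$. For every $a>0$ there are $c_a>0$ and a sequence of pairs $(d,\theta)$, with $d\to\infty$ and $p=d+1$, along which $n^*\ge e^{c_ad}\,\theta^{-a}$.*

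*Proof.* Fix an integer $N\ge3^{a+4}$, and let $\ell\ge4$ be even. Take independent standard Gaussian variables $G_j$ and $\xi_{ji}$, for $1\le j\le\ell$ and $1\le i\le N$. Define two models by $G_0=\pm G_\ell$ and
$$t_j=\tfrac{\sqrt3}2(G_j-G_{j-1}),\qquad V_{ji}=\xi_{ji}+t_j/\sqrt N .$$
Let $\Gamma^\pm$ be the covariance matrix of $(t_j)$, and let $J$ be the $N\times N$ matrix of ones. The covariance of $V$ is $I+\Gamma^\pm\otimes J/N$. It has spectrum in $[1,4]$ and the same constant diagonal in both models. After standardisation, (A1) holds, and we take $p=\ell N=d+1$.

The precision matrix is $I+((I+\Gamma^\pm)^{-1}-I)\otimes J/N$. Direct multiplication verifies that
$$(I+\Gamma^\pm)^{-1}_{ij}=\frac{3^{-|i-j|}\pm3^{|i-j|-\ell}}{2(1\mp3^{-\ell})}.$$
This entry vanishes only for the minus sign and $|i-j|=\ell/2$. Hence the two graphs differ. The diagonal precision entries are at most one, and all non-zero entries have modulus at least $\theta:=3^{-\ell/2}/N$. Thus (A2) holds.

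Let $\nu_t$ be the law of $(|\xi_{1i}+t/\sqrt N|)_{i\le N}$, which is even in $t$. For one coordinate, the $\chi^2$-divergence from the case $t=0$ is $\cosh(t^2/N)-1$. So
$$\mathrm{KL}(\nu_t\|\nu_0)\le N\log\cosh(t^2/N)\le t^4/(2N),$$
and Pinsker's inequality gives $\|\nu_t-\nu_0\|_1\le t^2/\sqrt N$.

Write $G_j=s_jR_j$ with $R_j=|G_j|$. Then $\nu_{t_j}=A_j+s_{j-1}s_jB_j$, where the measures $A_j,B_j$ depend only on $R$, and
$$B_j=\tfrac12\big(\nu_{\sqrt3(R_j-R_{j-1})/2}-\nu_{\sqrt3(R_j+R_{j-1})/2}\big),\qquad\|B_j\|_1\le\frac{3(R_j^2+R_{j-1}^2)}{4\sqrt N}.$$
By (2.1), the laws of $(|V_{ji}|)$ in the two models differ by $2\,\mathbb E\bigotimes_jB_j$. Expanding the product gives $\mathbb E\prod_j(R_j^2+R_{j-1}^2)\le2^\ell3^{\ell/2}$. Their total variation distance is therefore at most $(3/\sqrt N)^\ell$.

Distinguishing the models with probability $3/4$ requires
$$n\ge\tfrac12(\sqrt N/3)^\ell\ge\tfrac12\,3^\ell N^{-a}\theta^{-a}.$$
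Since $\ell=(d+1)/N$, the result follows as $\ell\to\infty$. $\square$

For centred windows, no sample size polynomial in $p$ and $1/\theta$ is therefore sufficient. With the retained values, a polynomial sample size does suffice (Bhattacharyya et al., 2025).

## 5. Discussion

The zeros created by a common window determine the latent graph exactly when the window is centred or sufficiently off-centre. In these cases, recovery is unaffected by any distortion of the retained values that keeps them non-zero. For the intermediate windows, the values are needed even for a chain of three variables.

Three questions remain open. On the boundary $|m|=m_*(h)$ we have proved identifiability but have not determined the rate. For centred windows, the optimal factor in front of $\theta^{-4}\log p$ lies between $e^{cd}$ and $e^{Cd\log(2d)}$. Finally, we have not classified off-centre windows that vary with the coordinate. The estimator examines $O(p^{d+1})$ subsets, so it is practical only for small degrees.

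## Appendix A. Proof of Lemma 3.1

Number the cycle $1,\dots,\ell$, with indices modulo $\ell$, and put $r_j=|K^+_{j,j+1}|$. Two signings of a cycle are switchings of each other when their sign products agree. We may assume that the product is positive for $K^+$ and negative for $K^-$.

Let $\bar K$ have the same diagonal and entries $-r_j$ along the cycle. It is a switching of $K^+$ or of $K^-$, so its least eigenvalue $\sigma^2$ lies in $[1/\kappa,\kappa]$. By the Perron–Frobenius theorem, the corresponding eigenvector $u$ can be taken positive. Set
$$\alpha_j=\sqrt{r_ju_{j+1}/u_j},\qquad\beta_j=\sqrt{r_{j-1}u_{j-1}/u_j}.$$
Then $\alpha_j\beta_{j+1}=r_j$ and $\alpha_j^2+\beta_j^2+\sigma^2=K^+_{jj}$. This is the factor-width-two representation of Boman et al. (2005).

Take independent standard Gaussian variables $G_1,\dots,G_\ell,\xi_1,\dots,\xi_\ell$, and put $G_0=\pm G_\ell$. The covariance matrix of
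$$V_j=\alpha_jG_j+\beta_jG_{j-1}+\sigma\xi_j,\qquad 1\le j\le\ell,$$
is a switching of $K^\pm$.

Let $H(t)=\mathbb P(|t+\sigma\xi_1|\le1)$, an even function, and write $G_j=s_jR_j$ with $R_j=|G_j|$. Then $H(\alpha_jG_j+\beta_jG_{j-1})=A_j+s_{j-1}s_jB_j$, where $A_j$ depends only on $R$ and
$$B_j=\tfrac12\big[H(\alpha_jR_j+\beta_jR_{j-1})-H(\alpha_jR_j-\beta_jR_{j-1})\big].$$
The $V_j$ are independent given $G$, so (2.1) yields
$$P_S(K^+)-P_S(K^-)=2\,\mathbb E\prod_jB_j . \tag{A.1}$$

Now
$$H'(t)=-\frac{2}{\sigma\sqrt{2\pi}}\,e^{-(1+t^2)/(2\sigma^2)}\sinh(t/\sigma^2).$$
Hence all $B_j\le0$, and the integrand in (A.1) has constant sign. Moreover, $H'(t)\le-ct$ on $[0,2\sqrt\kappa]$. On the event that all $R_j\le1$, this gives $|B_j|\ge c\,\alpha_j\beta_jR_jR_{j-1}$. Since $\prod_j\alpha_j\beta_j=w$,
$$|P_S(K^+)-P_S(K^-)|\ge2c^\ell w\,\big(\mathbb E[R_1^2\mathbf 1\{R_1\le1\}]\big)^\ell .\qquad\square$$

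*Remark.* The same argument applies to $\mathbb E\prod_j|V_j|$, with $H(t)=\mathbb E|t+\sigma\xi_1|$, and now all $B_j>0$ almost surely. Pair moments determine the moduli of the correlations, and a shortest discordant cycle has no chord. So the moments $\mathbb E\prod_{j\in S}|X_j|$ with $|S|\le\ell$ determine the sign of every cycle of length at most $\ell$. This answers a question of Abas (2026).

## Appendix B. Proof of Lemma 3.2

Put $r=1/(2\kappa)$ and $r_0=r^k/2^{k+1}$. If $\eta_\ell>r_0/2$, then $\eta_\ell\le(2/r_0)\eta_\ell^2$ and we are done. Assume that $\eta_\ell\le r_0/2$, and fix a non-empty $S$ with $|S|\le\ell$.

**The box probability as a function of the minors.** For a complex vector $D=(D_T)_{T\subseteq S}$, set
$$q_D(z)=\sum_{T\subseteq S}D_T\prod_{j\in S\setminus T}z_j .$$
For $D(K)=(\det K_T)_T$, this polynomial is $\det(K_S+\operatorname{diag}z)$. When $\|z\|_\infty\le r$, that matrix has all singular values at least $r$. Hence $|q_D(z)|\ge r^k/2$ on the convex set
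$$\|D-D(K)\|_\infty\le r_0,\qquad\|z\|_\infty\le r .$$
On this set $q_D^{-\alpha}$ has a holomorphic branch that is positive at real points. For $\alpha\in\{1/2,3/2\}$, write $q_D(z)^{-\alpha}=\sum_\nu e_{\alpha,\nu}(D)z^\nu$. Cauchy's estimate gives $|e_{\alpha,\nu}(D)|\le C^kr^{-|\nu|}$.

Let $V^{(1)},V^{(2)},V^{(3)}$ be independent $\mathcal N(0,K_S)$ vectors, and put $U_j=\frac12\sum_{i\le2\alpha}(V_j^{(i)})^2$. The Laplace transform of $U$ at $t$ is
$$\det(I+K_S\operatorname{diag}t)^{-\alpha}=q_{D(K)}\big((1/t_j)_j\big)^{-\alpha}\prod_jt_j^{-\alpha}.$$
Termwise integration is justified when all $t_j>1/r$. Uniqueness of Laplace transforms then shows that $U$ has density
$$f_\alpha(x)=\sum_\nu e_{\alpha,\nu}(D(K))\prod_{j\in S}\frac{x_j^{\nu_j+\alpha-1}}{\Gamma(\nu_j+\alpha)} .$$
Series of this kind are classical for multivariate gamma laws; see Bernardoff (2006).

Integrating $f_{1/2}$ over $[0,1/2]^S$ gives $P_S(K)=F(D(K))$, where
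$$F(D)=\sum_\nu e_{1/2,\nu}(D)\prod_{j\in S}\frac{2^{-\nu_j-1/2}}{\Gamma(\nu_j+3/2)} .$$
The same argument gives $P_S(K')=F(D(K'))$. The function $F$ is holomorphic and bounded by $C^k$ on $\|D-D(K)\|_\infty\le r_0$.

**Its derivatives.** We have $\partial_{D_T}q_D^{-1/2}=-\frac12q_D^{-3/2}\prod_{j\in S\setminus T}z_j$. Comparing series gives, as in Royen (2014),
$$\partial_{D_T}F(D(K))=-\tfrac12J_{S,T},\qquad J_{S,T}=\int_{[0,1/2]^{S\setminus T}}f_{3/2}(x)\Big|_{x_T=(1/2,\dots,1/2)}\,dx_{S\setminus T}.$$

Let $\varphi_T$ be the density of $\mathcal N(0,K_T\otimes I_3)$. Polar coordinates in each copy of $\mathbb R^3$ give
$$f_{3/2}(x)=\prod_{j\in S}\sqrt{2x_j}\int_{(\mathbb S^2)^S}\varphi_S\big((\sqrt{2x_j}\,v_j)_j\big)\,dv .$$
This holds at every point of the open orthant, since both sides are continuous. For $T\neq\emptyset$, put $\tau_T=\int_{(\mathbb S^2)^T}\varphi_T(v)\,dv$, which does not depend on $S$. Then
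$$J_{S,S}=\tau_S\ge c^k,\qquad0\le J_{S,T}\le\tau_T .$$
The lower bound holds because $\varphi_S\ge(2\pi\kappa)^{-3|S|/2}e^{-\kappa|S|/2}$ on $(\mathbb S^2)^S$. The upper bound follows by extending the integral defining $J_{S,T}$ to the whole orthant.

**Inversion.** Let $\Delta_T=\det K'_T-\det K_T$. Cauchy's estimate for $t\mapsto F(D(K)+t\Delta)$ bounds the second-order remainder at $t=1$:
$$\Big|P_S(K')-P_S(K)+\tfrac12\sum_{\emptyset\ne T\subseteq S}J_{S,T}\Delta_T\Big|\le C^k\eta_\ell^2 .$$
With $y_S=\tau_S|\Delta_S|$, we obtain for every non-empty $S$ of size at most $\ell$
$$y_S\le2(\varepsilon+C^k\eta_\ell^2)+\sum_{\emptyset\ne T\subsetneq S}y_T .$$
Iteration produces one copy of the first term for each strictly decreasing chain of non-empty sets starting at $S$. Such chains correspond to ordered partitions of $S$, so there are at most $k^k$ of them. Dividing by $\tau_S\ge c^k$ proves the lemma. $\square$

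## Appendix C. Proof of Lemma 3.3

Let $W=(4k^3)^3$. Among the discordant cycles of length at most $\ell$, if there are any, choose $\gamma$ maximising $w(\gamma)W^{-|\gamma|}$. Let $S$ be its vertex set and $s=|S|$. Every such cycle has weight at most $W^kw(\gamma)$, so it suffices to bound $w(\gamma)$.

**Other discordant cycles on $S$.** Let $\gamma'$ be discordant, with vertex set $S$ and $j\ge1$ edges outside $\gamma$. The simple graph $\gamma\cup\gamma'$ has $s+j$ edges and degrees at most four. A shortest discordant cycle $\gamma_1$ in this graph has no chord in it. If $\gamma_1$ omits $t$ vertices, counting edges gives $s+j\le(s-t)+4t$. Thus $t\ge j/3$, and by the choice of $\gamma$,
$$w(\gamma_1)\le W^{-j/3}w(\gamma).$$

Now superpose $\gamma$ and $\gamma'$ with multiplicities, and remove one copy of each edge of $\gamma_1$. The remaining multigraph has even degrees and an odd number of edges with $M'_e=-M_e$. It decomposes into cycles and doubled edges, so it contains a discordant cycle $\gamma_2$. Since $|\gamma_2|\le s$, we have $w(\gamma_2)\le w(\gamma)$. All entries have modulus at most one, and therefore
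$$w(\gamma)w(\gamma')\le w(\gamma_1)w(\gamma_2)\le W^{-j/3}w(\gamma)^2 .$$

The cycle $\gamma'$ is specified by $j$ removed edges and $j$ added edges, which leaves at most $k^{3j}$ possibilities. The total weight of all the cycles $\gamma'$ is thus at most $w(\gamma)\sum_{j\ge1}4^{-j}=w(\gamma)/3$.

**Isolating $\gamma$.** Let $\mathrm{cs}_S(M)$ be the sum of the terms of $\det M_S$ that come from cyclic permutations of $S$. Up to sign, this is a cycle sum in the sense of Lin and Sturmfels (2009). Each cycle occurs with two orientations, so
$$|\mathrm{cs}_S(M)-\mathrm{cs}_S(M')|\ge4\big(w(\gamma)-w(\gamma)/3\big).$$

On the other hand, $\det M_S=\sum_\pi\prod_{B\in\pi}\mathrm{cs}_B(M)$, where $\pi$ runs over the partitions of $S$. Möbius inversion gives
$$\mathrm{cs}_S(M)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\det M_B .$$
There are at most $k^k$ partitions, and the minors indexed by $B$ have modulus at most $k^{|B|}$. Telescoping each product yields $|\mathrm{cs}_S(M)-\mathrm{cs}_S(M')|\le k^{Ck}\eta$. Hence $w(\gamma)\le k^{Ck}\eta$. $\square$
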